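# A short proof of the existence of weighted-mean regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyckerhoff and Mosler (2012) define the weighted-mean regions of an integrable random vector by integrating the quantiles of its projections against a bounded increasing weight. Their main result says that this integral is the support function of a convex compact. This note proves it by adding two pointwise inequalities, taking a quantile on both sides, and integrating. No mixture of expected shortfalls, coupling or approximation is needed. Short proofs of the basic properties of the regions follow, under the original assumptions.

*Keywords:* Central regions, Support function, Spectral risk measure, Subadditivity, Variability order

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ with finite first moment. Central regions summarize the law of $X$ by nested convex compacts that transform along with $X$ under affine maps. The *weighted-mean (WM) regions* were introduced for data by Dyckerhoff and Mosler (2011) and for distributions by Dyckerhoff and Mosler (2012), cited below as DM. They are built from the functional

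$$H_r(Z)=\int_0^1 Q_Z(t)\,dr(t),$$

where $Q_Z$ is the quantile function of $Z$ and $r$ is a convex distribution function on $[0,1]$ with bounded derivative. The main theorem of DM, their Proposition 1, states that $p\mapsto H_r(p'X)$ is a support function. Its whole difficulty is the subadditivity of $H_r$, for which DM refer to Wang and Dhaene (1998).

The other proofs of subadditivity that I know follow three routes.

- The first writes $H_r$ as a mixture of expected shortfalls (Acerbi, 2002; Fuchs et al., 2017) and then treats the expected shortfall. The formula of Rockafellar and Uryasev (2002) does this quickly. For alternatives see Embrechts and Wang (2015) and Herdegen and Munari (2023).
- The second combines the Hardy–Littlewood rearrangement inequality with a uniform variable comonotone with the sum. In the presence of atoms this may require a larger probability space. See Pichler (2013, Corollary 14).
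- The third views $H_r$ as a submodular Choquet integral, discretizes, and passes to the limit (Denneberg, 1994; Alfonsi, 2015).

The proof below is a single step, about as long as the Rockafellar–Uryasev argument for the expected shortfall alone. It covers all admissible weights and all integrable variables at once, using only the defining properties of quantiles.

The closest earlier result is the infimum representation of Pichler (2013, Theorem 17), which extends the Rockafellar–Uryasev formula. Up to a constant, the function $\varphi_Z$ used below is his minimizer. It is also familiar as a Kantorovich potential and as a local utility function (Chew et al., 1987). Pichler notes that the coherence axioms can be deduced from his representation, but he proves it with both the mixture formula and the comonotone coupling. The contribution here is to show that both can be dropped: a sign check replaces the mixture, and taking quantiles in (4) replaces the coupling. I have not seen this argument elsewhere.

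Propositions 1 to 7 are numbered as in DM, and Section 4 treats the associated orderings. The statements are those of DM. Several have extensions to general sublinear expectations; see Molchanov and Turin (2021).

## 2. Existence of weighted-mean regions

All random variables and vectors are assumed to have finite first moments. The support function of a nonempty closed convex set $K\subset\mathbb R^d$ is $h_K(p)=\sup_{x\in K}p'x$. Every finite, positively homogeneous and subadditive function on $\mathbb R^d$ is the support function of a unique nonempty convex compact. Inclusion of closed convex sets is equivalent to the pointwise order of their support functions, and $h_{K\oplus L}=h_K+h_L$ for the Minkowski sum. See Rockafellar (1970, Section 13).

Let $F_Z$ be the distribution function of $Z$, and let $Q_Z(t)=\inf\{s: F_Z(s)\ge t\}$ for $0<t<1$. This definition has three elementary consequences.

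- **(Q1)** $Q_Z(t)\le s$ if and only if $t\le F_Z(s)$.
- **(Q2)** $Y\le Z$ implies $Q_Y\le Q_Z$, and $Q_{aZ+b}=aQ_Z+b$ for constants $a\ge0$ and $b\in\mathbb R$.
- **(Q3)** Under Lebesgue measure on $(0,1)$, the function $Q_Z$ has the law of $Z$.

The class $\mathcal F_{wg}$ of *weight-generating functions* consists of all $r:[0,1]\to[0,1]$ such that

(i) $r(0)=0$ and $r(1)=1$,
(ii) $r$ is increasing, convex and continuous,
(iii) $r$ has a bounded derivative.

Write $w$ for the right derivative of $r$, extended by $w(1)=w(1-)=M$. Then $w$ is increasing, $0\le w\le M<\infty$, and $dr(t)=w(t)\,dt$. By (Q3), $H_r(Z)$ is finite, with $|H_r(Z)|\le M\,E|Z|$.

**Proposition 1 (Support function).** *Let $r\in\mathcal F_{wg}$. Then $H_r(Y+Z)\le H_r(Y)+H_r(Z)$ for all integrable $Y$ and $Z$ on a common probability space. Consequently, for every integrable random vector $X$ in $\mathbb R^d$,*

$$h(p)=\int_0^1Q_{p'X}(t)\,dr(t),\qquad p\in\mathbb R^d,\tag{1}$$

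*is the support function of a convex compact.*

**Proof:** For an integrable $Z$ put

$$\varphi_Z(z)=\int_0^z w(F_Z(s))\,ds,\qquad c_Z(t)=w(t)Q_Z(t)-\varphi_Z(Q_Z(t)).$$

By (Q1), the difference $w(F_Z(s))-w(t)$ is $\le0$ for $s<Q_Z(t)$ and $\ge0$ for $s\ge Q_Z(t)$. So $z\mapsto\varphi_Z(z)-w(t)z$ is smallest at $Q_Z(t)$, that is,

$$w(t)\,z\le\varphi_Z(z)+c_Z(t)\qquad\text{for all } z\in\mathbb R,\ 0<t<1.\tag{2}$$

Since $|\varphi_Z(z)|\le M|z|$, both $\varphi_Z(Z)$ and $c_Z$ are integrable, and (Q3) gives

$$E[\varphi_Z(Z)]+\int_0^1c_Z(t)\,dt=H_r(Z).\tag{3}$$

Let $T=\varphi_Y(Y)+\varphi_Z(Z)$ and fix $t$. Adding (2) for $Y$ and for $Z$ gives an inequality between random variables,

$$w(t)\,(Y+Z)\le T+c_Y(t)+c_Z(t).\tag{4}$$

Take the $t$-quantile of both sides. By (Q2),

$$w(t)\,Q_{Y+Z}(t)\le Q_T(t)+c_Y(t)+c_Z(t).$$

Now integrate over $t$. By (Q3) and (3),

$$H_r(Y+Z)\le E[T]+\int_0^1 (c_Y+c_Z)\,dt=H_r(Y)+H_r(Z).$$

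Hence the finite function $h(p)=H_r(p'X)$ is subadditive. It is positively homogeneous by (Q2), and therefore it is a support function. □

**Definition 1.** *Let $I$ be an interval and $\{r_\alpha\}_{\alpha\in I}\subset\mathcal F_{wg}$. The* WM region *$\mathrm D_\alpha(X)$ is the convex compact with support function $p\mapsto H_{r_\alpha}(p'X)$.*

These sets depend only on the law of $X$. The next two propositions give the remaining requirements for central regions.

**Proposition 2 (Affine equivariance).** *$\mathrm D_\alpha(AX+b)=A\,\mathrm D_\alpha(X)+b$ for all $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$.*

**Proof:** By (Q2) and (i), both sides have the support function $p\mapsto H_{r_\alpha}((A'p)'X)+p'b$. □

**Proposition 3 (Nestedness).** *Assume that*

*(iv) $r_\alpha(t)$ increases with $\alpha$ for each $t$.*

*Then $\mathrm D_\beta(X)\subset\mathrm D_\alpha(X)$ whenever $\alpha<\beta$.*

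**Proof:** By (Q1), under the probability measure $dr$ the function $Q_Z$ has distribution function $r\circ F_Z$. Its mean is $H_r(Z)$, so the tail formula for a finite mean gives the absolutely convergent integral

$$H_r(Z)=\int_{-\infty}^{\infty}\big[\mathbf 1_{\{s\ge0\}}-r(F_Z(s))\big]\,ds.\tag{5}$$

The right-hand side decreases when $r$ increases. Apply this to $Z=p'X$. □

As in DM, condition (iv) is assumed from now on.

For $\alpha\in(0,1]$, the choice $r_\alpha(t)=(t-1+\alpha)_+/\alpha$ gives the zonoid regions of Koshevoy and Mosler (1997). If $\alpha<1$, then $\varphi_Z(z)$ equals $(z-Q_Z(1-\alpha))_+/\alpha$ up to a constant, which is the function in the Rockafellar–Uryasev formula.

## 3. Properties of the regions

Let $\delta_H$ be the Hausdorff metric. For convex compacts, $\delta_H(K,L)=\max_{\|p\|=1}|h_K(p)-h_L(p)|$, and pointwise convergence of support functions implies convergence in $\delta_H$ (Schneider, 2014, Section 1.8).

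**Proposition 4 (Subadditivity).** *$\mathrm D_\alpha(X+Y)\subset\mathrm D_\alpha(X)\oplus\mathrm D_\alpha(Y)$.*

**Proof:** Apply the inequality of Proposition 1 to $p'X$ and $p'Y$. □

Write $X\le_1Y$ if $P(X\in U)\le P(Y\in U)$ for every upper Borel set $U$, meaning one with $U\oplus\mathbb R^d_+=U$.

**Proposition 5 (Monotonicity).** *If $X\le_1Y$, then*

$$\mathrm D_\alpha(Y)\subset\mathrm D_\alpha(X)\oplus\mathbb R^d_+\quad\text{and}\quad\mathrm D_\alpha(X)\subset\mathrm D_\alpha(Y)\oplus\mathbb R^d_-.$$

**Proof:** The closed convex set $\mathrm D_\alpha(X)\oplus\mathbb R^d_+$ has support function $H_{r_\alpha}(p'X)$ for $p\in\mathbb R^d_-$ and $+\infty$ otherwise. For $p\in\mathbb R^d_-$ the half-spaces $\{x:p'x\le s\}$ are upper sets, so $F_{p'X}\le F_{p'Y}$. Then (5) gives $H_{r_\alpha}(p'Y)\le H_{r_\alpha}(p'X)$, which is the first inclusion. The second is the first applied to $-Y\le_1-X$, by Proposition 2. □

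**Proposition 6 (Continuity in $\alpha$).** *Assume (iv), and assume that $r_{\alpha_n}\to r_\alpha$ pointwise whenever $\alpha_n\to\alpha$ in $I$. Then $\alpha\mapsto\mathrm D_\alpha(X)$ is continuous with respect to $\delta_H$.*

**Proof:** Let $\alpha_n\to\alpha$, and choose $a,b\in I$ with $a\le\alpha_n\le b$ for all $n$. By (iv), the integrand in (5) for $r_{\alpha_n}$ lies between the integrands for $r_a$ and $r_b$, which are both integrable. Dominated convergence gives $H_{r_{\alpha_n}}(p'X)\to H_{r_\alpha}(p'X)$ for every $p$. □

The proof in DM uses $r'_{\alpha_n}(1)\to r'_\alpha(1)$. This can fail, as $r_\alpha(t)=\max\{\alpha t,2t-1\}$ with $\alpha\uparrow1$ shows. The proof above does not need it.

**Proposition 7 (Continuity in the distribution).** *If $(X_n)$ is uniformly integrable and converges in distribution to $X$, then $\delta_H(\mathrm D_\alpha(X_n),\mathrm D_\alpha(X))\to0$.*

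**Proof:** Let $M$ bound the derivative of $r=r_\alpha$. Proposition 1 gives

$$H_r(Y)-H_r(Z)\le H_r(Y-Z)\le M\,E|Y-Z|,$$

and the same holds with $Y$ and $Z$ interchanged. By Skorohod's theorem, a sequence converging in distribution has versions on one probability space that converge almost surely. For these versions, uniform integrability gives convergence in $L^1$. Thus

$$\delta_H(\mathrm D_\alpha(X_n),\mathrm D_\alpha(X))\le M\,E\|X_n-X\|\to0.\qquad\square$$

## 4. The associated orderings

**Definition 2.** *For a family $\{r_\alpha\}_{\alpha\in I}$ satisfying (i) to (iv), write $X\preceq_rY$ if $\mathrm D_\alpha(X)\subset\mathrm D_\alpha(Y)$ for every $\alpha\in I$.*

The convex order $X\le_{cx}Y$ means that $E[f(X)]\le E[f(Y)]$ for all convex $f$. The zonoid order holds exactly when $p'X\le_{cx}p'Y$ for all $p$ (Mosler, 2002). Inequality (2) also yields the implications in Propositions 11 and 12 of DM.

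**Proposition 8.** *If $p'X\le_{cx}p'Y$ for all $p$, then $X\preceq_rY$. In particular, the convex order and the zonoid order each imply every WM ordering.*

**Proof:** Fix $\alpha$ and $p$, and put $V=p'X$ and $Z=p'Y$. The function $\varphi_Z$, formed with $r_\alpha$, is convex because $w\circ F_Z$ increases. Insert $z=Q_V(t)$ in (2) and integrate. By (Q3) and (3),

$$H_{r_\alpha}(V)\le E[\varphi_Z(V)]+\int_0^1c_Z\,dt\le E[\varphi_Z(Z)]+\int_0^1c_Z\,dt=H_{r_\alpha}(Z).\qquad\square$$

**Proposition 9.**

*(a) $E[X]\preceq_rX$, and $X-E[X]\preceq_r\lambda(X-E[X])$ for $\lambda\ge1$.*

*(b) $X\preceq_rY$ implies $AX+b\preceq_rAY+b$ for all $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$. In particular, the ordering passes to marginals.*

*(c) If $\sup_\alpha r_\alpha(t)=t$ for all $t$, then $X\preceq_rY$ implies $E[X]=E[Y]$.*

**Proof:** Jensen's inequality and Proposition 8 give the first claim in (a). So the convex set $\mathrm D_\alpha(X)-E[X]$ contains the origin, and it therefore grows under dilation by $\lambda\ge1$. The second claim in (a), and part (b), now follow from Proposition 2.

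For (c), use (iv) to choose $\alpha_n$ with $r_{\alpha_n}(t)\uparrow t$ for all $t$. Monotone convergence in (5) gives $H_{r_{\alpha_n}}(Z)\to E[Z]$. Hence $p'E[X]\le p'E[Y]$ for all $p$, and the means agree. □

DM also show that the converses of the two implications in Proposition 8 fail in general. Those counterexamples are not revisited here.
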